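# The Sample Complexity of Local-Learning-Based Feature Selection at Every Kernel Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the feature-selection algorithm of Sun, Todorovic, and Goodison, which learns $J$ feature weights from $N$ samples through a leave-one-out margin loss. Their analysis states a generalization bound of order $(\ln J/N)^{1/4}$ for kernel widths zero and infinity, and leaves all other widths open. For a fixed $\ell_1$ budget and $J\ge N^2$, we determine the worst-case uniform generalization gap at every width, up to constant factors. It has order $\sqrt{\ln J/N}$ at any fixed positive width. It is larger by a factor $\sqrt{\ln N}$ at width zero, and by a factor $\ln N$ in an intermediate range, so it is not monotone in the width. The upper bound holds for every $J$ and simultaneously for all widths. The lower bound shows that the published zero-width bound needs a correction: the sample complexity there is $\ln J\,\ln\ln J$ rather than $\ln J$.

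**Index Terms:** Feature selection; local learning; leave-one-out error; kernel width; sample complexity

## 1 INTRODUCTION

Gene expression studies and similar applications measure far more features than they have samples. A feature-selection method can be trusted on such data only if the number of samples it needs grows very slowly with the dimension. The algorithm of Sun, Todorovic, and Goodison [1] was designed to achieve this for nonlinear problems. It learns a weighted Manhattan distance under which each sample is closer to its neighbors of the same class than to its neighbors of the other class. A kernel width $\sigma$ sets the size of the neighborhoods.

The main theoretical result of [1], given in its Theorems 6–8, is a generalization bound for the two limits $\sigma\to0$ and $\sigma=\infty$. The algorithm is run at neither limit, and [1] leaves the general case open. Two difficulties arise. The training losses are dependent, because every sample is a potential neighbor of all the others. Moreover, the neighborhoods change with the weights being learned.

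We resolve the general case with matching upper and lower bounds. The fourth-root rate becomes a square-root rate, and the dependence on $\sigma$ has five regimes. It was suggested in [1] that a wide kernel should give a better bound than a vanishing one. This is true for sufficiently wide kernels, but a whole range of positive widths is worse than both limits.

Section 2 reviews earlier work. Section 3 describes the learning problem and states the main theorem. Section 4 proves the upper bound, and Section 5 proves the lower bound. Section 6 discusses the origins of the techniques and the scope of the result.

## 2 LITERATURE REVIEW

The closest result is [1, Theorem 8]. For weights of $\ell_1$ norm at most $\beta$, it states a gap with leading term of order $(2\beta+1)(\ln J/N)^{1/4}$ at the two extreme widths. Its proof applies the covering bounds of Zhang [2] as though the margins were independent. At width zero it also counts at most $H+1$ cells in an arrangement of $H$ hyperplanes, which fails in high dimensions. Section 5.1 shows that the zero-width statement itself fails.

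Gilad-Bachrach, Navot, and Tishby [3] bound the error of the nearest-neighbor rule after subset selection, with polynomial dependence on the number of selected features. Bounds for metric learning [4], [5] cover losses on pairs of samples, or classifiers from a fixed class. They do not cover neighborhoods normalized over the training set.

Leave-one-out estimates have been studied through stability, from Devroye and Wagner [6] to recent work [7], [8]. Those results concern a single stable rule. Here we need uniformity over a high-dimensional family of rules.

At width zero, the problem is related to multiple-instance learning, where a prediction is a maximum over a bag of instances. Sabato and Tishby [9] prove margin bounds that are polylogarithmic in the bag size, and logarithmic lower bounds on the VC dimension. Entropy integrals over $\ell_1$ balls lose logarithmic factors [10]. Since the effect of the kernel width is itself logarithmic, our analysis must avoid such losses.

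## 3 THE LEARNING PROBLEM

Let $z_n=(\mathbf x_n,y_n)$, $n\in[N]=\{1,\dots,N\}$, be independent samples from a distribution $P$ on $[-1,1]^J\times\{\pm1\}$. Assume $N\ge3$. Fix $\beta>0$ and put
$$\mathcal W=\{\mathbf w\in\mathbb R^J:\mathbf w\ge0,\ \|\mathbf w\|_1\le\beta\}.$$
For a point $z=(\mathbf x,y)$, let $d_i=\mathbf w^T|\mathbf x-\mathbf x_i|\in[0,2\beta]$, with the absolute value taken element-wise. For nonempty $A\subseteq[N]$, define
$$m_\sigma(A)=\sum_{i\in A}\pi_id_i,\qquad \pi_i=\frac{e^{-d_i/\sigma}}{\sum_{j\in A}e^{-d_j/\sigma}}.$$
The limits $m_0$ and $m_\infty$ are the minimum and the average. We set $m_\sigma(\emptyset)=0$.

An index $i$ is a *hit* if $y_i=y$ and a *miss* otherwise. The margin and the loss of $z$, relative to a reference set $B\subseteq[N]$, are
$$\rho_{\mathbf w,\sigma}(z;B)=m_\sigma(\text{misses in }B)-m_\sigma(\text{hits in }B),\qquad f_{\mathbf w,\sigma}=\ell(\rho_{\mathbf w,\sigma}),$$
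where $\ell(t)=\ln(1+e^{-t})$. The empirical loss of [1] and the loss on a new sample are
$$\widehat R(\mathbf w,\sigma)=\frac1N\sum_{n=1}^N f_{\mathbf w,\sigma}(z_n;[N]\setminus\{n\}),\qquad R(\mathbf w,\sigma)=\mathrm E_{z\sim P}f_{\mathbf w,\sigma}(z;[N]).$$
The worst-case uniform gap is
$$\Gamma(\sigma)=\sup_P\ \mathrm E\sup_{\mathbf w\in\mathcal W}|R(\mathbf w,\sigma)-\widehat R(\mathbf w,\sigma)|.$$
Write
$$r=\sqrt{\frac{\ln(JN)}N},\qquad \Lambda=\ln N,\qquad L=\min\{\Lambda,1/\sigma\},$$
and define
$$\Phi(\sigma)=\begin{cases}\min\{1,\ r\sqrt\Lambda+\sigma\Lambda\},&0\le\sigma\le r,\\ \min\{1,\ r(1+L)\},&r<\sigma\le\infty.\end{cases}$$

**Theorem 1.** *There are positive constants $c_\beta,C_\beta,N_\beta$, depending only on $\beta$, with the following properties.*

*(a) For all $N\ge3$, $J\ge1$, $P$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|R(\mathbf w,\sigma)-\widehat R(\mathbf w,\sigma)|\le C_\beta\left(\Phi(\sigma)+\sqrt{\frac{\ln(1/\delta)}N}\right)$$
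*simultaneously for all $\mathbf w\in\mathcal W$ and $\sigma\in[0,\infty]$.*

*(b) If $N\ge N_\beta$ and $J\ge N^2$, then for every $\sigma\in[0,\infty]$,*
$$c_\beta\Phi(\sigma)\le\Gamma(\sigma)\le C_\beta\Phi(\sigma).$$

Part (a) allows both the weights and the width to be chosen from the data. When $r\le1/\Lambda$, part (b) gives the following five regimes.

| Kernel width | Order of $\Gamma(\sigma)$ |
|---|---|
| $0\le\sigma\le r/\sqrt{\ln N}$ | $r\sqrt{\ln N}$ |
| $r/\sqrt{\ln N}\le\sigma\le r$ | $\sigma\ln N$ |
| $r\le\sigma\le1/\ln N$ | $r\ln N$ |
| $1/\ln N\le\sigma\le1$ | $r/\sigma$ |
| $1\le\sigma\le\infty$ | $r$ |

To read off the sample complexity, let $N\to\infty$ with $J\ge N^2$.

1. For fixed $\sigma>0$, $\Gamma(\sigma)\to0$ if and only if $N/\ln J\to\infty$.
2. $\Gamma(0)\to0$ if and only if $N/(\ln J\,\ln\ln J)\to\infty$.
3. $\sup_\sigma\Gamma(\sigma)\to0$ if and only if $N/(\ln J\,(\ln\ln J)^2)\to\infty$.

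Below, $C$ denotes an absolute constant that may change between occurrences. The constants implicit in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\beta$.

We record two elementary estimates. Put $s_i=(d_i-m_0(A))/\sigma$. Then $\pi_i\le e^{-s_i}$, so $\sum\pi_is_i\le\sum\pi_i\ln(1/\pi_i)\le\Lambda$. Since $\ell$ is 1-Lipschitz,
$$0\le m_\sigma-m_0\le\sigma\Lambda,\qquad |f_{\mathbf w,\sigma}-f_{\mathbf w,0}|\le\sigma\Lambda.\tag{1}$$
The indices with $s_i\ge\Lambda+t$ have total probability at most $e^{-t}$, and always $s_i\le2\beta/\sigma$. Hence
$$\Big(\sum_i\pi_is_i^4\Big)^{1/4}\lesssim L.\tag{2}$$

## 4 ANALYSIS OF SAMPLE COMPLEXITY

A *rule* is a bounded measurable function $f(z;B)$ of $z$ and $(z_i)_{i\in B}$. Its gap is
$$G(f)=\mathrm E_zf(z;[N])-\frac1N\sum_nf(z_n;[N]\setminus\{n\}).$$
The map $G$ is linear and vanishes on constants. For a real random variable, $\|\cdot\|_p$ is the $L_p$ norm, with $p\ge1$. We use the bound
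$$\Big\|\max_{j\le K}|Z_j|\Big\|_p\le e\max_{j\le K}\|Z_j\|_{p+\ln K}.\tag{3}$$
The symbols $\epsilon_n$ and $\tau_l$ denote independent uniform signs. Standard concentration and entropy inequalities are used as in [11].

### 4.1 Removing the Leave-One-Out Dependence

We first express the gap as an average of hold-out gaps. For $1/2<q<1$, define
$$\tilde f(z;A)=\sum_{B\subseteq A}q^{-|B|}(1-1/q)^{|A\setminus B|}f(z;B).\tag{4}$$

**Lemma 1.** *Let $\mathcal F$ be a family of rules with $|\tilde f|\le b$. Suppose that, for all data and all $I\subseteq[N]$,*
$$\mathrm E_\epsilon\sup_{f\in\mathcal F}\Big|\sum_{n\notin I}\epsilon_n\tilde f(z_n;I)\Big|\le\mathfrak R.$$
*Then*
$$\Big\|\sup_{f\in\mathcal F}|G(f)|\Big\|_p\le\frac{2\mathfrak R}{(1-q)N}+Cb\sqrt{\frac p{(1-q)N}}.$$
*For a single rule, the first term can be omitted.*

*Proof.* Let $I$ contain each index independently with probability $q$, independently of the data. The coefficient of $f(z;B)$ in $\mathrm E_I\tilde f(z;I\cap A)$ is
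$$\sum_{B\subseteq A'\subseteq A}(q-1)^{|A'\setminus B|}(1-q)^{|A\setminus A'|},$$
which is $1$ if $B=A$ and $0$ otherwise. Thus $\mathrm E_I\tilde f(z;I\cap A)=f(z;A)$. Apply this with $A=[N]$ and $A=[N]\setminus\{n\}$. With $N'=(1-q)N$, we obtain
$$G(f)=\mathrm E_I\left[\frac1{N'}\sum_{n\notin I}\big(\mathrm E_z\tilde f(z;I)-\tilde f(z_n;I)\big)+\Big(1-\frac{|I^c|}{N'}\Big)\mathrm E_z\tilde f(z;I)\right].$$
The last term contributes at most $b/\sqrt{N'}$ in absolute value.

Given $I$ and $(z_i)_{i\in I}$, the summands are independent and centered. By symmetrization and the bounded-difference inequality, the supremum of the absolute sum has $L_p$ norm at most $2\mathfrak R+Cb\sqrt{p|I^c|}$. For a single rule, Hoeffding's inequality gives $Cb\sqrt{p|I^c|}$. Minkowski's inequality and $\mathrm E\sqrt{|I^c|}\le\sqrt{N'}$ finish the proof. ∎

The signed sum (4) remains bounded for rules that consult few neighbors.

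**Definition 1.** Fix $z$ and the data. A *draw* is specified by a ranking of all hits, or of all misses. At a set $B$, it returns the first ranked index that belongs to $B$, or a null symbol if there is none. A function of $B$ is *$D$-local* if it is determined by the results of at most $D$ draws. A rule $f$ has *type $(D,b)$* if, for every $z$ and all data, there is a random $D$-local function $g$ with
$$\mathrm Eg(B)=f(z;B),\qquad \mathrm E|g(B)|\le b\qquad\text{for all }B.$$

For example, rank the indices in increasing order of $E_ie^{d_i/\sigma}$, where the $E_i$ are independent standard exponential variables. At every $B$, this draw has the law $\pi$ on the hits, or misses, in $B$. We call it a *kernel draw*. At $\sigma=0$ we rank by distance and break ties by index. All quantities attached to the null symbol are zero. The difference of the distances returned by a miss draw and a hit draw is then 2-local, with mean $\rho_{\mathbf w,\sigma}$.

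**Lemma 2.** *A rule of type $(D,b)$ satisfies $\|G(f)\|_p\le Cb\sqrt{Dp/N}$.*

*Proof.* Take $q=1-1/(4D)$ and $q'=2-1/q$. Fix $A$ and a realization of $g$. The subsets of $A$ on which the draws have prescribed results form a set
$$\{B:K\subseteq B\subseteq A\setminus K'\},\qquad |K|\le D.$$
Here $K$ consists of the returned indices. The set $K'$ consists of the indices of $A$ ranked before them, together with all eligible indices of $A$ for a null result. These sets partition the subsets of $A$.

The coefficients in (4) sum over such a set to $q^{-|K|}(1-1/q)^{|K'|}$. The absolute value of this number is at most
$$(qq')^{-D}\,q'^{|K|}(1-q')^{|K'|}.$$
Also, $(qq')^{-D}=(1-1/(2D))^{-D}\le2$. Therefore $|\tilde g(A)|\le2\,\mathrm E_{B'}|g(B')|$, where $B'$ retains each element of $A$ independently with probability $q'$. Averaging over $g$ gives $|\tilde f|\le2b$. Lemma 1 now applies. ∎

### 4.2 Zero Kernel Width

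The next lemma bounds the complexity of maxima of linear functions without the loss incurred by an entropy integral.

**Lemma 3.** *Let $\varphi_n(\mathbf u)=\max_{i\le M}\mathbf a_{ni}^T\mathbf u$ for $n\in[N]$, where $\|\mathbf a_{ni}\|_\infty\le1$ and $\mathbf u$ ranges over the probability vectors in $\mathbb R^{J+1}$. Then*
$$\mathrm E\sup_{\mathbf u}\Big|\sum_n\epsilon_n\varphi_n(\mathbf u)\Big|\le C\sqrt{N\ln(J+1)\ln(NM)}.$$

*Proof.* By symmetry and comparison with one fixed $\mathbf u$, removing the absolute value costs at most a factor two and an additive $\sqrt N$. Let $U=U(\epsilon)$ maximize the sum without the absolute value.

*Step 1: A sequence of partitions.* For a partition $\mathcal P$ of $\{\pm1\}^N$, let $H(\mathcal P)$ be its entropy. Let $V(\mathcal P)\in[0,\ln(J+1)]$ be the expected entropy of the probability vector $\mathrm E[U\mid\mathcal P]$.

Put $T=\lceil\frac12\log_2N\rceil$ and let $\mathcal P_0$ be trivial. For $1\le s\le T$, choose $\mathcal P_s$ to minimize
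$$V(\mathcal P)+4^{-s}H(\mathcal P)$$
among the refinements of $\mathcal P_{s-1}$. Let $\mathcal P_{T+1}$ consist of singletons. Write $U_s=\mathrm E[U\mid\mathcal P_s]$ and $H_s=H(\mathcal P_s)$.

Minimality gives $4^{-s}(H_s-H_{s-1})\le V(\mathcal P_{s-1})-V(\mathcal P_s)$. Summing yields
$$\sum_{s=1}^T4^{-s}H_s\le\tfrac43\ln(J+1).\tag{5}$$

*Step 2: Concentration within cells.* Let $1\le s\le T$. Let $F$ be a cell of $\mathcal P_s$, and let $F'\subset F$ have conditional probability $\alpha\in(0,1)$. Splitting $F'$ from $F$ increases $H$ by at most $\Pr(F)\,\alpha\ln(e/\alpha)$. It decreases $V$ by at least
$$\Pr(F)\,\alpha\,\mathrm{KL}\big(\mathrm E[U\mid F']\,\big\|\,\mathrm E[U\mid F]\big).$$
Minimality and Pinsker's inequality give
$$\big\|\mathrm E[U\mid F']-\mathrm E[U\mid F]\big\|_1^2\le2\cdot4^{-s}\ln(e/\alpha).$$
For $\|\mathbf a\|_\infty\le1$ and $t>0$, take $F'=F\cap\{\mathbf a^T(U-U_s)\ge t\}$. Its conditional probability is then at most $\exp(1-4^st^2/2)$. Integrating both tails gives
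$$\mathrm E\big[\exp\big(4^{s-1}(\mathbf a^T(U-U_s))^2\big)\,\big|\,\mathcal P_s\big]\le1+2e\le e^2.\tag{6}$$
This also holds for $s=0$, because $|\mathbf a^T(U-U_0)|\le2$. By Jensen's inequality, (6) remains true with $U_{s+1}$ in place of $U$.

*Step 3: Approximation of each maximum.* Fix $n$, and let $\iota$ be an index attaining $\varphi_n(U)$. Let $h_s$ be the mutual information between $\iota$ and $\mathcal P_{s+1}$, given $\mathcal P_s$. The chain rule gives $\sum_{s=0}^Th_s\le\ln M$.

We use the entropy inequality $\mathrm E_QZ\le\mathrm{KL}(Q\|Q')+\ln\mathrm E_{Q'}e^Z$ within each cell of $\mathcal P_s$. Take $Q$ to be the joint law of $\iota$ and the next cell, and $Q'$ the product of its marginals. By (6),
$$\mathrm E\big(\mathbf a_{n\iota}^T(U_{s+1}-U_s)\big)^2\le4^{1-s}(h_s+2).$$
If $\iota_s$ is a $\mathcal P_s$-measurable index attaining $\varphi_n(U_s)$, then
$$\mathbf a_{n\iota_s}^T(U-U_s)\le\varphi_n(U)-\varphi_n(U_s)\le\sum_{j=s}^T\mathbf a_{n\iota}^T(U_{j+1}-U_j).$$
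The left side has $L_2$ norm at most $C2^{-s}$ by (6). Hence
$$\alpha_{n,s}:=\|\varphi_n(U)-\varphi_n(U_s)\|_2\le C\sum_{j=s}^T2^{-j}\sqrt{1+h_j}.$$
Cauchy–Schwarz gives $4^s\alpha_{n,s}^2\le C\sum_{j=s}^T2^{s-j}(1+h_j)$. Therefore
$$\sum_{s=0}^T4^s\alpha_{n,s}^2\le C(T+1+\ln M)\le C\ln(NM).\tag{7}$$

*Step 4: Chaining.* Every unit linear form in $\epsilon$ is 1-sub-Gaussian. Thus $\sum_n\mathrm E[\epsilon_n\mid F]^2\le2\ln(1/\Pr(F))$ for every nonempty event $F$. It follows that $\sum_n\|\mathrm E[\epsilon_n\mid\mathcal P_s]\|_2^2\le2H_s$. Telescoping from the constant $U_0$ gives
$$\mathrm E\sum_n\epsilon_n\varphi_n(U)\le\sum_{s=1}^T\sqrt{2H_s}\Big(\sum_n(\alpha_{n,s}+\alpha_{n,s-1})^2\Big)^{1/2}+\sum_n\alpha_{n,T}.$$
Cauchy–Schwarz, (5), and (7) bound the first sum as required. The last sum is at most $C\sqrt{N\ln(NM)}$, by (7) and $4^T\ge N$. ∎

**Theorem 2.** *For every $p\ge1$,*
$$\Big\|\sup_{\mathbf w\in\mathcal W}|G(f_{\mathbf w,0})|\Big\|_p\le C\beta\left(\sqrt{\frac{\ln(J+1)\ln N}N}+\sqrt{\frac pN}\right).$$

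*Proof.* We apply Lemma 1 with $q=3/4$ to $f=f_{\mathbf w,0}-\ell(0)$. Suppose that $z$ has $k$ misses in $A$. Let $d_{(i)}$ be the $i$th smallest miss distance, with $d_{(i)}=0$ for $i>k$. Put
$$c_i=\tfrac43(-\tfrac13)^{i-1}\quad(i\le k),\qquad c_{k+1}=(-\tfrac13)^k,\qquad c_i=0\quad(i>k+1).$$
Define $d'_{(j)}$ and $c'_j$ in the same way for hits. Grouping (4) by the first miss and the first hit present gives
$$\tilde f(z;A)=\sum_{i,j\ge1}c_ic'_j\big(\ell(d_{(i)}-d'_{(j)})-\ell(0)\big).$$
The coefficients do not depend on $\mathbf w$, and $|c_i|,|c'_i|\le4\cdot3^{-i}$. In particular, $|\tilde f|\le8\beta$.

Identify $\mathbf w$ with the probability vector $(\mathbf w/\beta,\ 1-\|\mathbf w\|_1/\beta)$. The sum of the $i$ smallest distances is a minimum of at most $N^i$ linear forms in this vector, with coefficients bounded by $2i\beta$. Each $d_{(i)}$ is either zero or a difference of two such sums. By Lemma 3,
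$$\mathrm E_\epsilon\sup_{\mathbf w}\Big|\sum_{n\notin I}\epsilon_nd_{(i)}(z_n;I)\Big|\le C\beta i^{3/2}\sqrt{N\ln(J+1)\ln N},$$
and likewise for hits.

The contraction inequality [12, Theorem 4.12] states that applying $a$-Lipschitz functions vanishing at zero to the individual coordinates multiplies such an expectation by at most $2a$. Use it for each pair $(i,j)$ with $a=16\cdot3^{-i-j}$. The resulting series converges, so we may take $\mathfrak R=C\beta\sqrt{N\ln(J+1)\ln N}$. ∎

### 4.3 Positive Kernel Widths

For positive widths we use smoothness. Let $X_1,X_2,\dots$ be i.i.d. in a compact convex set, and let $F$ be twice continuously differentiable on a neighborhood of that set. Put
$$\bar X_k=\frac1k\sum_{l\le k}X_l,\qquad V_k=\frac1{2k}\sum_{l\le k}\tau_l(X_{2l-1}-X_{2l}).$$
For every integer $k_0\ge1$,
$$F(\mathrm EX_1)=\mathrm EF(\bar X_{k_0})-\sum_{k=k_0,2k_0,4k_0,\dots}\mathrm E\int_0^1(1-t)F''(\bar X_{2k}+tV_k)[V_k,V_k]\,dt.\tag{8}$$
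Indeed, $\bar X_{2k}+V_k$ has the law of $\bar X_k$, and $\mathrm E_\tau V_k=0$. By Taylor's formula, the $k$th summand is $\mathrm EF(\bar X_k)-\mathrm EF(\bar X_{2k})$. The sum telescopes, and the law of large numbers gives (8).

We apply (8) first to the loss and then to the feature weights.

**Lemma 4.** *Let $g$ be $\ell'$ or $\ell''$. Suppose that*
$$f(z;B)=\mathrm E\Big[g\big(\mathrm E[X(B)\mid\omega]\big)\,\mathrm E[Y(B)\mid\omega]\Big],$$
*where $\omega$ is an auxiliary random variable and $X,Y$ are random 8-local functions. Assume that the law of $(\omega,X(B),Y(B))$ depends measurably on $z$ and $(z_i)_{i\in B}$ only. If always $|X(B)|\le2\beta$ and $\mathrm E|Y(B)|\le b$, then $\|G(f)\|_p\lesssim b\sqrt{p/N}$.*

*Proof.* Given $\omega$, take independent copies $X_1,X_2,\dots$ of $X$ and an independent copy of $Y$. Apply (8) to $g$ with $k_0=1$, and multiply by $Y$. Both $g$ and $g''$ are bounded, and $\mathrm E_\tau V_k^2\le4\beta^2/k$.

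This expresses $f$ as a uniformly convergent sum of a rule of type $(16,O(b))$ and rules of type $(16k+8,O(b/k))$, for $k=1,2,4,\dots$. Lemma 2 and the convergence of $\sum k^{-1/2}$ over these $k$ give the result. ∎

**Theorem 3.** *For $0<\sigma<\infty$ and $p\ge1$,*
$$\Big\|\sup_{\mathbf w\in\mathcal W}|G(f_{\mathbf w,\sigma})|\Big\|_p\lesssim(1+L)r+\sqrt{p/N}.$$

*Proof.* Every $\mathbf w\in\mathcal W$ is the mean of a distribution on the $J+1$ vertices of $\mathcal W$. Apply (8) to $\mathbf w\mapsto f_{\mathbf w,\sigma}$, with
$$k_0=\lceil\beta^2/\sigma^2\rceil\asymp(1+1/\sigma)^2.$$
For a fixed tuple $\mathbf X$ of $2k$ vertices, define the rule
$$h_{\mathbf X}=\mathrm E_\tau\int_0^1(1-t)\big(\ell''(\rho)\dot\rho^2+\ell'(\rho)\ddot\rho\big)\,dt.$$
Dots denote derivatives in the direction $V_k$, and all terms are evaluated at the weights $\bar X_{2k}+tV_k\in\mathcal W$. Let $\mathcal W_0$ be the set of averages of $k_0$ vertices. Then
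$$\sup_{\mathbf w\in\mathcal W}|G(f_{\mathbf w,\sigma})|\le\max_{\mathbf w\in\mathcal W_0}|G(f_{\mathbf w,\sigma})|+\sum_{k=k_0,2k_0,4k_0,\dots}\max_{\mathbf X}|G(h_{\mathbf X})|.\tag{9}$$

*The sum in (9).* Put $\xi_i=V_k^T|\mathbf x-\mathbf x_i|$, and let $\langle\cdot\rangle$ denote the average over independent kernel draws from one class. In the next display, subscripts $1,\dots,4$ label four such draws. Differentiation gives
$$\begin{aligned}\dot m&=\langle\xi\rangle-\sigma^{-1}\mathrm{Cov}(d,\xi)=\big\langle(1-s_1+s_2)\xi_1\big\rangle,\\ \ddot m&=-2\sigma^{-1}\mathrm{Var}(\xi)+\sigma^{-2}\big\langle(d-\langle d\rangle)(\xi-\langle\xi\rangle)^2\big\rangle\\&=\sigma^{-1}\big\langle(s_1-s_2-2)(\xi_1-\xi_3)(\xi_1-\xi_4)\big\rangle.\end{aligned}\tag{10}$$
Thus, given $\omega=(\tau,t)$, both $\dot\rho^2$ and $\ddot\rho$ are means of 8-local functions. For $\dot\rho^2$, use the product of two independent copies of the 4-local expression for $\dot\rho$.

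As a function of $\tau$, each $\xi_i$ is sub-Gaussian with variance proxy $\beta^2/k$. Let $\pi^t$ be the kernel law at $\bar X_{2k}+tV_k$. The law $\pi^0$ does not depend on $\tau$. With $\bar\xi=\sum_j\pi_j^0\xi_j$, Jensen's inequality gives
$$\pi_i^t\le\pi_i^0\exp\big(t(\bar\xi-\xi_i)/\sigma\big).$$
Since $k\ge\beta^2/\sigma^2$, Cauchy–Schwarz yields
$$\mathrm E_\tau\sum_i\pi_i^t\xi_i^4\le\sum_i\pi_i^0\big(\mathrm E_\tau\xi_i^8\big)^{1/2}\big(\mathrm E_\tau e^{2t(\bar\xi-\xi_i)/\sigma}\big)^{1/2}\le C\beta^4/k^2.$$
Combine this with (2), (10), and Hölder's inequality. The local functions representing $\dot\rho^2$ and $\ddot\rho$ have expected absolute values
$$O\big((1+L)^2/k\big)\qquad\text{and}\qquad O\big((1+L)/(\sigma k)\big),$$
respectively. Both are $O(b_k)$, where $b_k=(1+L)(1+1/\sigma)/k$.

Lemma 4 applies to both terms of $h_{\mathbf X}$, with $t$ uniform on $[0,1]$. There are $(J+1)^{2k}$ tuples. By (3), the sum in (9) has $L_p$ norm
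$$\lesssim\sum_kb_k\big(\sqrt k\,r+\sqrt{p/N}\big)\lesssim(1+L)r+\sqrt{p/N}.$$

*The first term in (9).* We have $|\mathcal W_0|\le(J+1)^{k_0}$. If $1/\sigma\le\Lambda$, write
$$f_{\mathbf w,\sigma}-\ell(0)=\rho\int_0^1\ell'(t\rho)\,dt.$$
Lemma 4 applies with $b=2\beta$. By (3), the first term has norm $O(\sqrt{k_0}\,r+\sqrt{p/N})$, and $\sqrt{k_0}\lesssim1+L$.

If $1/\sigma>\Lambda$, write instead
$$f_{\mathbf w,\sigma}-f_{\mathbf w,0}=(\rho_{\mathbf w,\sigma}-\rho_{\mathbf w,0})\int_0^1\ell'\big(t\rho_{\mathbf w,\sigma}+(1-t)\rho_{\mathbf w,0}\big)\,dt.$$
Represent each margin by two draws. The distance returned by a kernel draw exceeds the minimum by a nonnegative amount of mean at most $\sigma\Lambda$, by (1). Hence Lemma 4 applies with $b=2\sigma\Lambda\le2$. Together with (3) and Theorem 2, this bounds the norm of the first term by
$$O\big(\sigma\Lambda\sqrt{k_0}\,r+r\sqrt\Lambda+\sqrt{p/N}\big)=O\big(\Lambda r+\sqrt{p/N}\big).$$
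In this case $L=\Lambda$. ∎

*Proof of Theorem 1(a).* Apply Theorem 2 at width zero, and Theorem 3 at the widths with $1/\sigma\in\{1/N,2/N,\dots,N\}$. Take $p=\ln((N^2+1)/\delta)$. By Markov's inequality and a union bound, all these estimates hold up to a factor $e$ with probability at least $1-\delta$. Note that $\sqrt{p/N}\lesssim r+\sqrt{\ln(1/\delta)/N}$.

For $\sigma\le r$, combine the zero-width estimate with (1). For $\sigma>r$, we have $0\le1/\sigma\le\sqrt N$. Moreover,
$$\frac{\partial m_\sigma}{\partial(1/\sigma)}=-\mathrm{Var}_\pi(d)\in[-\beta^2,0].$$
Rounding $1/\sigma$ to the grid therefore changes both the gap and $L$ by $O(1/N)$. This includes $\sigma=\infty$. Finally, the gap never exceeds $4\beta$ in absolute value, which accounts for the minimum with $1$. ∎

## 5 LOWER BOUNDS

Throughout this section, $J\ge N^2$ and $N$ is sufficiently large in terms of $\beta$. The constant $\eta\le1/2$ is sufficiently small in terms of $\beta$. Unused features have value zero and weight zero.

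Our distributions have finite support. There are $K$ *probes* with label $+1$, where $2\le K\le\eta N$. They have equal masses, totaling at least $1/2$. The remaining points, called *anchors*, have label $-1$.

Let $N_z$ be the number of copies of $z$ in the sample, and put $\Delta_z=P(z)-N_z/N$. For a probe, $N_z$ has variance $v\ge N/(4K)\ge1/2$ and fourth central moment at most $5v^2$. Hölder's inequality gives
$$\mathrm E\sum_{\text{probes}}|\Delta_z|\ge\sqrt{\frac K{20N}}.\tag{11}$$
If $f^-(z)$ denotes the loss at $z$ after deleting one copy of $z$, then
$$G(f)=\sum_z\Delta_zf(z;[N])+\sum_{z:N_z\ge1}\frac{N_z}N\big(f(z;[N])-f^-(z)\big).\tag{12}$$

This deletion leaves the miss term unchanged and changes the hit term by at most $2\beta/N_z$. The claim is immediate if $N_z=1$. For $N_z\ge2$ and $\sigma>0$, the deleted copy has distance zero and kernel probability at most $1/N_z$. For $N_z\ge2$ and $\sigma=0$, the hit term does not change.

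### 5.1 Zero Kernel Width

**Theorem 4.** *There is a distribution for which $\mathrm E\sup_{\mathbf w\in\mathcal W}G(f_{\mathbf w,0})\gtrsim\min\{1,r\sqrt\Lambda\}$.*

*Proof.* Put
$$\kappa=\lfloor\tfrac14\log_2N\rfloor,\qquad t=\big\lfloor\min\{\tfrac14\log_2J,\ \eta N/\kappa\}\big\rfloor,\qquad K=t\kappa.$$
Then $\sqrt{K/N}\asymp\min\{1,r\sqrt\Lambda\}$. For $s,u\in\{0,1\}^\kappa$, let $\chi_s(u)=(-1)^{s\cdot u}$. The average over $s$ of $|\chi_s(u)-\chi_s(u')|$ equals $\mathbf 1\{u\ne u'\}$.

We use *main features* $(s,j)\in\{0,1\}^\kappa\times\{\pm1\}^t$ and *tag features* $s\in\{0,1\}^\kappa$. Their total number is at most $J$. Let $e_l$ be the $l$th unit vector.

- For $b\in[t]$ and $l\in[\kappa]$, probe $(b,l)$ has main values $j_b$ and tag values $\chi_s(e_l)$.
- For $u\in\{0,1\}^\kappa$ and $l$ with $u_l=1$, anchor $(u,l)$ has main values $\chi_s(u)$ and tag values $\chi_s(e_l)$.

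There are at most $N^{1/3}$ anchors. Give each of them mass $N^{-2/3}$. They all appear with probability at least $1-1/N$, and $\mathrm E\sum_{\text{anchors}}|\Delta_z|\le N^{-1/2}$.

Given $u^1,\dots,u^t\in\{0,1\}^\kappa$, spread weight $\beta/2$ uniformly over the main features with $j=(\chi_s(u^b))_{b\le t}$. Spread another $\beta/2$ uniformly over the tag features. The distance from probe $(b,l)$ to anchor $(u,l')$ is then
$$\tfrac\beta2\big(\mathbf 1\{u\ne u^b\}+\mathbf 1\{l'\ne l\}\big).$$
When all anchors appear, the nearest-miss distance of this probe is $0$ if $u^b_l=1$, and $\beta/2$ otherwise.

Choose $u^b_l=1$ exactly when $\Delta_{(b,l)}>0$. A probe that appears has nearest-hit distance zero in the full sample. An absent probe has $\Delta_z>0$, and its hit term can only increase its loss. With $a=\ell(0)-\ell(\beta/2)>0$, identity (12) gives
$$G(f_{\mathbf w,0})\ge a\sum_{\text{probes}}(\Delta_z)_+-O\Big(\sum_{\text{anchors}}|\Delta_z|\Big)-\frac{2\beta(K+N^{1/3})}N.$$
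Here we used $\sum_{\text{probes}}\Delta_z=-\sum_{\text{anchors}}\Delta_z$. Since $\mathrm E\Delta_z=0$, (11) yields
$$\mathrm E\sup_{\mathbf w}G(f_{\mathbf w,0})\ge\frac a2\sqrt{\frac K{20N}}-\frac{2\beta K}N-O(N^{-1/2}).$$
The first term dominates for small $\eta$ and large $N$. ∎

Now take $N=\lceil\ln J\,\ln\ln J\rceil$ and let $J\to\infty$. Since the gap is bounded, Theorem 4 gives a gap bounded away from zero with probability bounded away from zero. In contrast, Theorem 7 and inequality (29) of [1] assert that this gap tends to zero in probability. Those statements are therefore false, and Theorem 2 is a sharp replacement.

Theorem 7 of [1] also fails if its risk is interpreted as any nonrandom function of $\mathbf w$. For the weights above, when all anchors appear, $\widehat R$ equals
$$\sum_{\text{probes}}\frac{N_z}N\,\ell(\text{nearest-miss distance of }z)$$
up to $O(K/N)$ plus a constant times the sample fraction of anchors. Take an independent sample with counts $N_z'$ and empirical loss $\widehat R'$, and choose the bits by the signs of $N_z'-N_z$. Jensen's inequality and (11) give
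$$\mathrm E\sup_{\mathbf w}(\widehat R'-\widehat R)\ge\frac a2\sqrt{\frac K{20N}}-O(K/N+N^{-1/3}).$$
For small $\eta$, this stays bounded away from zero along the same sequence. Thus the two empirical losses cannot both approach one nonrandom function uniformly.

### 5.2 General Kernel Widths

At intermediate widths, a rare nearby anchor can balance a frequent distant one. A change of order $\sigma$ in one distance then changes the margin by order $\sigma L$. The next proof makes this happen at many probes at once.

**Theorem 5.** *For every $\sigma\in[0,\infty]$,*
$$\Gamma(\sigma)\gtrsim\min\{1,r\}+L\min\{\sigma,r\}.$$

*Proof.* Put $t=\lfloor\min\{\frac14\log_2J,\eta N\}\rfloor$. Let $1\le k\le\eta N/t$ be an integer, and put $K=kt$.

*Step 1: A sign matrix.* Let $k'=C_0k$, where $C_0$ is a sufficiently large absolute integer. There is a matrix $Q\in\{\pm1\}^{k\times k'}$ with
$$\|Q^T\mathbf y\|_1/k'\ge\|\mathbf y\|_2/4\qquad\text{for all }\mathbf y\in\mathbb R^k.\tag{13}$$
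We recall the standard argument. For random $Q$ and a fixed unit vector, the left side is an average of independent sub-Gaussian variables. Their mean lies in $[1/\sqrt3,1]$, by the second and fourth moments. The average therefore lies in $[1/2,3/2]$ except with probability $2e^{-k'/C}$. A union bound makes this hold on a $1/8$-net of the sphere of size at most $17^k$. Approximation by the net bounds the supremum on the sphere by $2$, and then the infimum from below by $1/4$.

By (13) and comparison of support functions, the convex set $\{Q\mathbf v/k':\mathbf v\in[-1,1]^{k'}\}$ contains the Euclidean ball of radius $1/4$.

*Step 2: The construction.* Use features $(s,j)\in[k']\times\{\pm1\}^t$ and one extra feature. Their number is at most $C_0NJ^{1/4}+1\le J$.

- Probe $(i,b)\in[k]\times[t]$ has values $Q_{is}j_b$ and extra value $0$.
- The *far anchor* has values $1$ and extra value $a\in[0,1]$.
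- The *near anchor* is the origin.

Let $0<\gamma\le\beta/(8\sqrt k)$. For each probe, let $\zeta_z$ be the sign of $\Delta_z$, with $\zeta_z=1$ at zero. By Step 1, there are vectors $\mathbf v^b\in[-1,1]^{k'}$ with $(Q\mathbf v^b)_i/k'=2\gamma\zeta_{(i,b)}/\beta$. Define $\mathbf w^\pm\in\mathcal W$ by giving weight $\beta/2$ to the extra feature and setting
$$w^\pm_{(s,j)}=\frac\beta{2k'}\prod_{b=1}^t\frac{1\pm v^b_sj_b}2.$$
Under $\mathbf w^\pm$, probe $z$ has distance $\beta/2$ from the near anchor, and distance $\beta(1+a)/2\mp\gamma\zeta_z$ from the far anchor. The substitution $j\mapsto-j$ shows that distances between probes are the same under both weight vectors.

Consequently, switching from $\mathbf w^+$ to $\mathbf w^-$ preserves every probe's hit term. Its miss term switches between two values $m_-$ and $m_+$, common to all probes, in the direction determined by $\zeta_z$. Put $\Theta=|m_+-m_-|$.

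Subtract the identities (12) for $\mathbf w^+$ and $\mathbf w^-$. The probe terms in the first sum all have the same sign, and each has magnitude at least $|\ell'(2\beta)|\,\Theta|\Delta_z|$. Since $|\ell''|\le1/4$, each probe term in the second sum has magnitude at most $\beta\Theta/(2N)$. Therefore
$$2\sup_{\mathbf w}|G(f_{\mathbf w,\sigma})|+4\beta\sum_{\text{anchors}}\Big(|\Delta_z|+\frac1N\Big)\ge\Theta\Big(|\ell'(2\beta)|\sum_{\text{probes}}|\Delta_z|-\frac{\beta K}{2N}\Big)_+.$$
The positive part is at most $1$. Suppose that $\Theta\ge\Theta_0$ with probability at least $1-1/N$. Then (11) gives, for small $\eta$,
$$\Gamma(\sigma)+N^{-1/2}\gtrsim\Theta_0\sqrt{K/N}.\tag{14}$$

*Step 3: One anchor.* Take $k=1$, $a=0$, and $\gamma=\beta/8$. Give the far anchor mass $1/2$ and omit the near anchor. Whenever the anchor appears, $\Theta=\beta/4$ at every width. Since $t\to\infty$ and $\sqrt{t/N}\asymp\min\{1,r\}$, (14) gives
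$$\Gamma(\sigma)\gtrsim\min\{1,r\}\ge N^{-1/2}.\tag{15}$$
This proves the theorem for $\sigma\in\{0,\infty\}$.

*Step 4: Two anchors.* Let $0<\sigma<\infty$, and put
$$\theta=\min\{\Lambda/2,\ \beta/(2\sigma)\}\asymp L.$$
If $\theta<20$, then $L\lesssim1$ and $L\sigma\le1$, so (15) suffices. Otherwise $\sigma\le\beta/40$, and we take
$$k=\big\lfloor\min\{\beta^2/\sigma^2,\ \eta N/t\}\big\rfloor,\qquad \gamma=\sigma/8,\qquad a=2\sigma\theta/\beta.$$
These choices are admissible, and $\sqrt{K/N}\gtrsim\min\{1,r/\sigma\}$.

Give the far anchor mass $1/4$ and the near anchor mass $e^{-\theta}/4\ge1/(4\sqrt N)$. Let $\nu$ be the ratio of the near count to the far count. By Chernoff's inequality, $\nu e^\theta\in[1/2,2]$ with probability at least $1-1/N$. On this event,
$$m_\pm=\frac\beta2+\sigma g(\theta\pm\tfrac18),\qquad g(x)=\frac x{1+\nu e^x}.$$
For $|x-\theta|\le1/8$, the number $\alpha=1/(1+\nu e^x)$ lies in $[1/5,4/5]$. Hence
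$$g'(x)=\alpha-x\alpha(1-\alpha)\le\tfrac45-\tfrac4{25}(\theta-\tfrac18)\le-\theta/10.$$
We may therefore take $\Theta_0=\sigma\theta/40$. By (14) and (15),
$$\Gamma(\sigma)\gtrsim\sigma L\min\{1,r/\sigma\}=L\min\{\sigma,r\}.$$
Together with (15), this proves the theorem. ∎

*Proof of Theorem 1(b).* The upper bound follows by integrating the tail in part (a), since $\Phi(\sigma)\ge N^{-1/2}$.

For $\sigma>r$, Theorem 5 gives the lower bound directly. For $\sigma\le r$, it gives $\Gamma(\sigma)\gtrsim\min\{1,\sigma\Lambda\}$, which suffices if $\sigma\Lambda\ge1$. If $\sigma\Lambda<1$, then Theorem 4 and (1) also give
$$\min\{1,r\sqrt\Lambda\}\lesssim\Gamma(0)\le\Gamma(\sigma)+2\sigma\Lambda\lesssim\Gamma(\sigma).$$
Adding the two estimates completes the proof. ∎

## 6 DISCUSSION

Several ingredients of the proof have earlier origins. The inversion of random subsampling in (4) is the device behind the Good–Toulmin estimator [13]. Identity (8) combines Maurey's sampling argument [14] with antithetic multilevel Monte Carlo [15], [16]. The partitions in Lemma 3 follow the idea of decomposing a measure into concentrated pieces at a small entropy cost [17], [18]. That lemma also uses the information bound of Russo and Zou [19], and is related to chaining with mutual information [20]. Theorem 4 adapts the encoding of bits by bags in [9] to neighbors that must themselves come from the sample.

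The result has three limits of scope. First, the budget $\beta$ is fixed. The zero-width upper bound is linear in $\beta$, but we have not determined the optimal dependence on $\beta$ at other widths. Second, the matching lower bounds assume $J\ge N^2$. Third, like the bounds of [1], they concern uniform convergence over $\mathcal W$. They do not assert that the weights returned by a particular optimizer attain the worst gap.

The upper bound uses only the division of the reference samples into hits and misses. It therefore holds unchanged for multiclass problems in which every sample with a different label is a miss. In particular, the logarithmic sample complexity anticipated in [1] holds at every fixed positive width, for every distribution with bounded features. Allowing the width to range freely costs a further factor $(\ln\ln J)^2$, and this factor is necessary for uniform convergence.
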